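# A Phase Transition in the Privacy of Distributed Online Subgradient Algorithms Over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the private distributed online algorithm of Zhu, Xu, Guan and Wu, each agent broadcasts a Laplace-perturbed state but evaluates its subgradient at the unperturbed one. A single cost function can therefore leak through every later message. We ask whether this leakage dies out, and show that the answer depends on how many neighbors an agent averages over. Let $\varepsilon$ be the nominal privacy level, $d$ the dimension and $k$ the effective in-degree. If $\varepsilon^2k/d$ is below a constant, the entire infinite transcript is approximately differentially private for all convex Lipschitz costs, with no smoothness assumption. Above a larger constant, on a broad class of networks, an eavesdropper can identify one changed cost with probability tending to one. If the costs may react to messages that are two rounds old, the transition moves to $\varepsilon^2k\asymp\sqrt d$. For $d=1$ we locate this second transition exactly, in terms of a differential entropy.**

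***Index Terms*—Distributed online optimization, differential privacy, hidden state, phase transition, time-varying directed networks.**

## I. Introduction

In distributed online optimization, agents receive convex costs one at a time and exchange estimates with their neighbors. Since the estimates reveal information about the costs, it is common to perturb them before transmission [1]–[4]. Zhu, Xu, Guan and Wu [1] do so over time-varying directed networks, with Laplace noise calibrated to make one message $\varepsilon$-differentially private.

Their agents evaluate subgradients at the unperturbed state, which contains the previous subgradient. Consider the cost $|x|$ when the average of the received messages stays near zero. The subgradients then alternate between $+1$ and $-1$, and the phase of this oscillation remembers a cost from the distant past. We call such a persistent difference an *echo*. The proof of [1, Theorem 1] does not account for it, since it charges nothing for rounds whose costs are unchanged. Does the noise destroy the echo?

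Earlier work either pays for every round or excludes the echo by design. Composition gives a budget of order $T$ over $T$ rounds, as noted for algorithms of this type in [3], [4], or of order $\sqrt T$ at best for approximate privacy [5]. To our knowledge, nothing better is known for the algorithm of [1] with nonsmooth costs. Bounded budgets with hidden states are obtained in [4] from Lipschitz gradients and growing noise, and in [6] from a deterministic contraction condition. There is no echo if the subgradient is evaluated at a public point, as in [2], [7], and a different algorithm in [8] has pure privacy over all rounds. Amplification by iteration [9], [10] protects only the last iterate, whereas our eavesdropper sees every message.

We show that convexity and noise alone can extinguish the echo, and we determine how much noise is needed. The relevant noise is what remains after averaging, so dense networks are less private than sparse ones. The contributions are the following.

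- We prove that the pure privacy parameter of the algorithm is at least $(T-1)\varepsilon$, and compute it exactly.
- We prove approximate privacy, uniformly in $T$, for nonsmooth costs when $\varepsilon^2k\lesssim d$. The usual smoothing estimates [11], [12] reach only $\varepsilon^2k\lesssim\sqrt d$. The improvement comes from a dimension-free inequality for two consecutive Hessians.
- We prove matching converses, in which one cost is exposed completely.
- We determine how the threshold depends on the speed with which costs react to messages. Oblivious and adaptive privacy are known to differ [13], [14]. Here a single existing algorithm has three distinct regimes.

These results concern privacy, and we claim no new regret bound.

Sections II and III give preliminaries and background. Section IV describes the algorithm, Section V states the results, and Section VI proves them. Section VII concludes.

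## II. Preliminaries

We write $x^\ell$ for a coordinate of $x\in\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\log^+=\max(\log,0)$. Integrating the tail shows that

$$\mathbb P[|Y|\le s]\le Ks\ \text{ for all }s>0\quad\Longrightarrow\quad\mathbb E\log^+(1/|Y|)\le1+\log^+K.\tag{1}$$

*Convex Functions:* A *cost* is a convex 1-Lipschitz function $f$, and $\nabla f$ is a fixed measurable choice of subgradient. Other Lipschitz constants are absorbed into the learning rate. A cost is *smooth* if it is $C^2$ with bounded Hessian. Every cost is differentiable almost everywhere, and at such points the gradients of its Gaussian mollifications converge to its gradient.

*Laplace Noise:* A *Laplace vector* or matrix $\xi$ has independent entries with density $e^{-|s|}/2$. For bounded Lipschitz $\varphi$, integration by parts gives

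$$\mathbb E\,\partial_\ell\varphi(\xi)=\mathbb E[\varphi(\xi)\operatorname{sgn}\xi^\ell].\tag{2}$$

For fixed $\mu$, let $Q=\|\xi+\mu\|_1-\|\xi\|_1$. Coordinate $\ell$ contributes a term bounded by $|\mu^\ell|$, with mean $e^{-|\mu^\ell|}+|\mu^\ell|-1\le|\mu^\ell|^2/2$. Hoeffding's lemma and direct integration give, respectively,

$$\mathbb Ee^{sQ}\le e^{(s+s^2)\|\mu\|^2/2}\quad(s\ge0),\qquad\mathbb Ee^{-Q/2}=\prod_\ell\Big(1+\frac{|\mu^\ell|}2\Big)e^{-|\mu^\ell|/2}.\tag{3}$$

*Graphs:* A time-varying directed network on $n$ agents is described by matrices $W(t)$, where $W_{ij}(t)$ is the weight that agent $i$ gives to the message of agent $j$. Row $i$ is denoted by $W_i(t)$.

## III. Backgrounds: Online Environments and Differential Privacy

### A. Online Environments

In round $t\ge1$, agent $i$ receives a cost $f_i^t$ on $\mathbb R^d$ and broadcasts $y_i(t)$. Let $\mathcal F_t$ be generated by all messages of rounds $1,\dots,t$, and be trivial for $t\le0$.

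*Definition 1 (Environment):* An environment with *delay* $\tau\ge1$ specifies each $f_i^t$ as a measurable function of the messages of rounds $1,\dots,t-\tau$. Two environments $D,D'$ are *adjacent* if these specifications differ for only one pair $(i,t_0)$.

The case $\tau=\infty$ is that of fixed datasets, as in [1]. The case $\tau=1$ is the adaptive model of [15].

### B. Differential Privacy

Let $P_T,P_T'$ be the laws of the messages of the first $T$ rounds under $D,D'$.

*Definition 2 (Privacy and Exposure):* Fix a delay. The algorithm is $(\bar\varepsilon,\delta)$-private over $T$ rounds if $P_T(E)\le e^{\bar\varepsilon}P_T'(E)+\delta$ for all events $E$ and all adjacent $D,D'$. It is *uniformly private* if, for every $\delta>0$, one finite $\bar\varepsilon$ works for all $T$. It is *exposed* if, for some adjacent pair, there are events $E_T$ with $P_T(E_T)\to1$ and $P_T'(E_T)\to0$.

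Exposure rules out every horizon-independent guarantee with $\delta<1$.

## IV. Problem Formulation and Algorithm Description

Starting from public states $x_i(1)$, the algorithm of [1] performs

$$y_i(t)=x_i(t)+\sigma(t)\xi_i(t),\qquad\sigma(t)=2\sqrt d\,\alpha(t)/\varepsilon,\tag{4}$$

$$z_i(t+1)=\sum_jW_{ij}(t)y_j(t),\tag{5}$$

$$x_i(t+1)=z_i(t+1)-\alpha(t)g_i(t),\qquad g_i(t)=\nabla f_i^t(x_i(t)),\tag{6}$$

where the $\xi_i(t)$ are independent Laplace vectors. We take the subgradients to be exact. Additive errors independent of the noise and of the costs do not affect our privacy guarantees, since one can condition on them and absorb them into $z_i$.

In [1] the matrices $W(t)$ come from a weight-balancing recursion. We need only the following properties.

*Assumption 1:* The matrices $W(t)$ are deterministic, have nonzero rows, and satisfy $\|W(t)\|\le\omega$ for some $\omega\ge1$.

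*Assumption 2:* The learning rates satisfy $0<\alpha(t+1)\le\alpha(t)\le2\alpha(t+1)$.

Doubly stochastic matrices have $\omega=1$. Both learning-rate schedules of [1] satisfy Assumption 2. The two assumptions are in force from now on.

*Definition 3 (Effective In-Degree):* Put $k_i(t)=1/\|W_i(t)\|^2$. Let $\overline k$ and $\underline k$ be its supremum and infimum over $i$ and $t$.

An agent that averages $k$ messages with equal weights has effective in-degree $k$.

## V. Main Results

We first identify the guarantees that fail on every network.

*Theorem 1:* For fixed datasets, the least $\bar\varepsilon$ for which (4)–(6) is $(\bar\varepsilon,0)$-private over $T$ rounds is $\varepsilon\sum_{t<T}\alpha(t)/\alpha(t+1)$. For delay $\tau=1$, the algorithm is exposed for every $\varepsilon>0$.

Allowing $\delta>0$ and a slower environment changes the picture.

*Theorem 2 (Uniform privacy):* Suppose that one of the following holds.

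(a) $\tau\ge2$ and $r:=\big(\varepsilon^2\overline k/(4\sqrt d)\big)^{1/2}<1$.

(b) $\tau\ge3$ and $r:=\big(144\,\omega^2\varepsilon^2\overline k/d\big)^{1/4}<1$.

Then, for all $\delta\in(0,1)$ and all $T$, the algorithm is $(\bar\varepsilon,\delta)$-private with

$$\bar\varepsilon=\frac{2N\varepsilon^2}d+\varepsilon\sqrt{\frac{8N\log(2/\delta)}d},\qquad N=1+\left\lceil\frac{\log\big(2d^{1/4}/((1-r)\delta)\big)}{\log(1/r)}\right\rceil.\tag{7}$$

Composition gives (7) with $T$ in place of $N$. For $r\le1/2$ and $\varepsilon\le1$, the theorem gives $\bar\varepsilon=O(\varepsilon d^{-1/2}\log(2d/\delta))$. The next two theorems show that both conditions have the right order.

*Theorem 3 (Exposure by fixed datasets):* Let $\tau=\infty$ and let $\alpha(t)$ be constant.

(a) If $W_{ij}(t)=1/n$ for all $i,j,t$ and $\varepsilon^2n\ge120d$, the algorithm is exposed.

(b) For each $\theta\in(0,1)$ there is an integer $m_\theta$ with the following property. If $\|W(t)-\theta I\|\le1-\theta$ for all $t$, $d\ge m_\theta$ and $\varepsilon^2\underline k\ge8m_\theta d$, the algorithm is exposed.

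The weights in (a) are a fixed point of the balancing recursion of [1] on the complete graph. The norm condition in (b) holds for every symmetric stochastic matrix whose eigenvalues are at least $2\theta-1$. It also holds for every doubly stochastic matrix with $\|W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|\le1-2\theta$.

*Theorem 4 (Delay two):* Let $\tau=2$.

(a) There is an absolute constant $C$ such that the algorithm is exposed on every network with $\varepsilon^2\underline k\ge C\sqrt d$.

(b) Let $d=1$ and $W(t)=W$. Let $h$ denote differential entropy, let the $\xi_j$ be independent Laplace variables, and put

$$\varepsilon_*=\min_i\exp h\Big(\sum_jW_{ij}\xi_j\Big).$$

The algorithm is uniformly private if $\varepsilon<\varepsilon_*$ and exposed if $\varepsilon>\varepsilon_*$.

The entropy power inequality and the maximality of Gaussian entropy give $4e^2\le\varepsilon_*^2\overline k\le4\pi e$. Thus the critical value of $\varepsilon^2\overline k$ in (b) always lies between 29.5 and 34.2.

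For the doubly stochastic networks covered above, with $\underline k\asymp\overline k\asymp k$, the results read as follows.

| Delay | Critical effective in-degree |
|---|---|
| $\tau=1$ | none (always exposed) |
| $\tau=2$ | $k\asymp\sqrt d/\varepsilon^2$ |
| $3\le\tau\le\infty$ | $k\asymp d/\varepsilon^2$ |

## VI. Performance Analysis

We first reduce privacy to the size of the echo. We then prove that the echo decays under strong noise and can survive under weak noise.

### A. Privacy Loss and the Echo

Fix $D,D'$ differing at $(i,t_0)$. Under either environment, the messages determine all states. We evaluate both sets of states on the same messages, marking those of $D'$ with primes. All probabilities are taken under $D$. Agents other than $i$ have identical states in the two evaluations.

The *echo* is $v(t)=g_i(t)-g_i'(t)$. It is $\mathcal F_{t-1}$-measurable, has norm at most 2, and vanishes for $t<t_0$. For $t\ge2$,

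$$x_i(t)=c(t)+\alpha(t-1)\zeta(t),\qquad x_i'(t)=x_i(t)+\alpha(t-1)v(t-1),\tag{8}$$

where $c(t)$ is $\mathcal F_{t-2}$-measurable and

$$\zeta(t)=\frac{2\sqrt d}\varepsilon\sum_jW_{ij}(t-1)\xi_j(t-1).$$

This vector is independent of $\mathcal F_{t-2}$. It is centered with covariance $2\rho_t^{-2}I$, where $\rho_t=\frac\varepsilon2\sqrt{k_i(t-1)/d}$.

The first lemma uses the martingale argument of [5] and the Hellinger argument of [16].

*Lemma 1:* (a) If $\mathbb P[\sum_t\|v(t)\|^2>4N]\le\delta/2$ for some $N>0$, then $P_T(E)\le e^{\bar\varepsilon}P_T'(E)+\delta$ for all $T$ and $E$, with $\bar\varepsilon$ given by the first formula in (7).

(b) If almost surely $v(t)\not\to0$, then the pair $D,D'$ exposes the algorithm.

*Proof:* Put $\mu_t=-\alpha(t)v(t)/\sigma(t+1)$. Then

$$\Lambda_T:=\log\frac{dP_T}{dP_T'}=\sum_{t<T}\big(\|\xi_i(t+1)+\mu_t\|_1-\|\xi_i(t+1)\|_1\big),\tag{9}$$

and $\varepsilon\|v(t)\|/(2\sqrt d)\le\|\mu_t\|\le\varepsilon\|v(t)\|/\sqrt d$. Let $B_T=\sum_{t<T}\|\mu_t\|^2$.

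(a) By (3), $\exp(s\Lambda_T-(s+s^2)B_T/2)$ is a supermartingale for $s\ge0$. With $b=4N\varepsilon^2/d$, optimizing over $s$ gives

$$\mathbb P[\Lambda_T>b/2+u,\ B_T\le b]\le e^{-u^2/(2b)}\qquad(u>0).$$

Hence $\mathbb P[\Lambda_T>\bar\varepsilon]\le\delta$, which implies the claim.

(b) The $\mu_t$ are bounded. By (3), $\exp(-\Lambda_T/2+cB_T)$ is therefore a nonnegative supermartingale for some $c>0$, so it is almost surely bounded. Since $B_T\to\infty$, we get $\Lambda_T\to\infty$ almost surely. Take $E_T=\{\Lambda_T>u_T\}$ with $u_T\to\infty$ slowly enough, and note that $P_T'(E_T)\le e^{-u_T}$. ∎

*Proof of Theorem 1:* Let $u=\mathbf 1/\sqrt d$. Take $f_i^1(x)=\langle u,x\rangle$ in $D$ and its negative in $D'$. For $t\ge2$ take $f_i^t(x)=|\langle u,x-z_i(t)\rangle|$, and let all other costs be zero. These environments have delay one. By induction, $g_i(t)=-g_i'(t)=(-1)^{t-1}u$, so Lemma 1(b) applies.

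For any adjacent pair, (9) gives $\Lambda_T\le\sum_{t<T}\|\mu_t\|_1\le\varepsilon\sum_{t<T}\alpha(t)/\alpha(t+1)$. To attain this with fixed datasets, replace $z_i(t)$ in the costs above by its value in the run of $D$ with all noises zero. Equality holds on the messages of that run. No state lies on a kink there, so $\Lambda_T$ is continuous nearby. Both densities are positive, so the bound is the essential supremum of $\Lambda_T$. ∎

### B. Decay of the Echo

Let $\rho=\frac\varepsilon2\sqrt{\overline k/d}$ and $t\ge2$. Let a vector $\gamma$ and smooth costs $\varphi,\varphi_+$ be $\mathcal F_{t-2}$-measurable. Define

$$X=z_i(t)-\alpha(t-1)\gamma,\qquad A=\alpha(t-1)\nabla^2\varphi(X),$$

$$X_+=z_i(t+1)-\alpha(t)\nabla\varphi(X),\qquad A_+=\alpha(t)\nabla^2\varphi_+(X_+).$$

The next lemma is a Laplace version of the smoothing estimates in [11], [12].

*Lemma 2:* Conditionally on $\mathcal F_{t-2}$, for every vector $u$,

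$$\mathbb E\,u^{\mathsf T}Au\le\rho\|u\|^2,\qquad\mathbb E\operatorname{tr}A\le\rho\sqrt d,\qquad\mathbb E\|Au\|\le\rho d^{1/4}\|u\|.$$

*Proof:* Up to a constant, $X=\sum_ja_j\xi_j(t-1)$, where $a=\sigma(t-1)W_i(t-1)$ and $\alpha(t-1)/\|a\|\le\rho$. Let $S=\|a\|^{-2}\sum_ja_j\operatorname{sgn}\xi_j(t-1)$. Then $\mathbb ESS^{\mathsf T}=\|a\|^{-2}I$, and (2) gives $\mathbb E\nabla^2\varphi(X)=\mathbb E[\nabla\varphi(X)S^{\mathsf T}]$. The Cauchy–Schwarz inequality yields the first two bounds. It yields the third as well, since $A\succeq0$ implies $\|Au\|^2\le(\operatorname{tr}A)\,u^{\mathsf T}Au$. ∎

To remove the factor $d^{1/4}$, we treat two rounds together. This requires an estimate for Laplace noise conditioned on a linear statistic.

*Lemma 3:* Let $\xi$ be a $p\times d$ Laplace matrix. Let $w,e\in\mathbb R^p$ satisfy $w\ne0$, $\|e\|=1$ and $e\perp w$. Let $H:\mathbb R^d\to\mathbb R^d$ be measurable with $\|H\|\le1$. Put $u_{j\ell}=e_jH^\ell(\xi^{\mathsf T}w)$ and

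$$\Phi(\xi)=\sum_{j,\ell}u_{j\ell}\operatorname{sgn}\xi_{j\ell}+2\sum_{j,\ell}|u_{j\ell}|\,\mathbb 1\{|\xi_{j\ell}|\le|u_{j\ell}|\}.$$

Then $(\mathbb E\Phi^2)^{1/2}\le10.3$.

*Proof:* Condition on $\xi^{\mathsf T}w$. The columns remain independent, and the $u_{j\ell}$ become constants with $\sum u_{j\ell}^2\le1$. Relabel the rows so that $|w_1|$ is maximal.

A single column $\eta$ has density proportional to $e^{-\|\eta\|_1}$ on a hyperplane parallel to $e$. In the coordinates $\eta_2,\dots,\eta_p$, its log-density is 2-Lipschitz in each variable. Since $\int e^{-2|s|}ds=1$, each of these variables has conditional density at most 1 given the others.

Let $S=\langle e,\operatorname{sgn}\eta\rangle$ and $J=\mathbb ES^2$. Integration by parts within the hyperplane gives $\mathbb E[S\psi]=\mathbb E\,\partial_e\psi$ for bounded Lipschitz $\psi$. We use three test functions.

- The choice $\psi=1$ gives $\mathbb ES=0$.
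- The choice $\psi=\sum_{j\ge2}e_j\tanh(\eta_j/s)$ gives $\mathbb E[S\psi]\le2(1-e_1^2)$. Letting $s\downarrow0$ yields $J\le2(1-e_1^2)+|e_1|\sqrt J\le2+J/8$. Thus $J<3$.
- Truncating $\eta_1$ to $[-s,s]$ gives $|e_1|\,\mathbb P[|\eta_1|\le s]\le\sqrt3\,s$.

By the first two facts, the first sum in $\Phi$ has second moment at most 3. Write the second sum as $R_1+R_2$, where $R_1$ collects the terms with $j=1$. Those terms are independent, so $\operatorname{Var}R_1\le1$, and the third fact gives $\mathbb ER_1\le\sqrt3$. Hence $\mathbb ER_1^2\le4$.

For two distinct terms of $R_2$, the conditional density bound shows that both indicators equal one with probability at most $4|u_{j\ell}||u_{j'\ell'}|$. Hence

$$\mathbb ER_2^2\le\sum u_{j\ell}^2+4\Big(\sum u_{j\ell}^2\Big)^2\le5.$$

Finally, $\sqrt3+2(2+\sqrt5)<10.3$. ∎

The following dimension-free inequality is the key step.

*Lemma 4:* If $\rho\le1/24$, then $\mathbb E[\operatorname{tr}(A_+A)\mid\mathcal F_{t-2}]\le24\,\omega\rho$.

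*Proof:* Condition on $\mathcal F_{t-2}$, which fixes every $x_j(t-1)$ and $g_j(t-1)$. Let $\xi$ be the $2n\times d$ matrix whose first $n$ rows are the $\xi_j(t-1)$ and whose last $n$ rows are the $\xi_j(t)$. Define vectors in $\mathbb R^n$ by

$$a=\sigma(t-1)W_i(t-1),\qquad b=\sigma(t-1)W_i(t)W(t-1),\qquad c=\sigma(t)W_i(t),$$

and let $w=(b,c)$. By (4)–(6), for constant vectors $X_0,X_1$,

$$X=X_0+\xi^{\mathsf T}(a,0),\qquad X_+=X_1+\xi^{\mathsf T}w-\alpha(t)\nabla\varphi(X).$$

We differentiate in a direction that moves $X$ and fixes $\xi^{\mathsf T}w$. Put

$$q=\frac1{\|a\|^2}\Big(a,\ -\frac{\langle a,b\rangle}{\|c\|^2}c\Big),\qquad e=q/\|q\|.$$

Then $\langle q,(a,0)\rangle=1$ and $q\perp w$. Since $\|b\|\le2\omega\|c\|$, we also have $\alpha(t-1)\|q\|\le\sqrt5\,\omega\rho$. The chain rule gives

$$\sum_{j,\ell}q_j\frac{\partial}{\partial\xi_{j\ell}}\big[\partial_\ell\varphi_+(X_+)\big]=-\alpha(t)\operatorname{tr}\big(\nabla^2\varphi_+(X_+)\nabla^2\varphi(X)\big).$$

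By (2), with $u_{j\ell}=-e_j\partial_\ell\varphi_+(X_+)$,

$$\mathbb E\operatorname{tr}(A_+A)=\alpha(t-1)\|q\|\;\mathbb E\sum_{j,\ell}u_{j\ell}\operatorname{sgn}\xi_{j\ell}.\tag{10}$$

Next we absorb the gradient term of $X_+$ into the noise of round $t$. Let $\mu$ have its first $n$ rows zero and row $n+j$ equal to $\alpha(t)c_j\nabla\varphi(X)/\|c\|^2$. This matrix depends only on the first $n$ rows of $\xi$, and $\|\mu\|_F\le\rho$.

Put $\tilde\xi=\xi-\mu$, so that $X_+=X_1+\tilde\xi^{\mathsf T}w$. The $u_{j\ell}$ are then the coefficients of Lemma 3 evaluated at $\tilde\xi$, with $H=-\nabla\varphi_+(X_1+\cdot)$.

If $\xi_{j\ell}$ and $\tilde\xi_{j\ell}$ have different signs, both have absolute value at most $|\mu_{j\ell}|$. Separating the cases $|\mu_{j\ell}|\le|u_{j\ell}|$ and $|\mu_{j\ell}|>|u_{j\ell}|$ gives

$$\sum u_{j\ell}\operatorname{sgn}\xi_{j\ell}\le\Phi(\tilde\xi)+2\sum|\mu_{j\ell}|\,\mathbb 1\{|\xi_{j\ell}|\le|\mu_{j\ell}|\}.$$

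Conditioning on the first $n$ rows shows that the last term has mean at most $2\rho^2$. The same conditioning and (3) with $s=1$ show that the density of the law of $\tilde\xi$ relative to that of $\xi$ has second moment at most $e^{\rho^2}$. Lemma 3 and Cauchy–Schwarz then give $\mathbb E\Phi(\tilde\xi)\le10.3e^{\rho^2/2}$. Thus (10) is at most $\sqrt5\,\omega\rho\,(10.3e^{\rho^2/2}+2\rho^2)\le24\,\omega\rho$. ∎

*Lemma 5:* Under either hypothesis of Theorem 2, $\mathbb E\|v(t_0+m)\|\le2d^{1/4}r^m$ for all $m\ge1$.

*Proof:* For $1\le l\le m$, let $\varphi_l$ be a Gaussian mollification of $f_i^{t_0+l}$. Keeping the actual process $z_i$, define for $s\in[0,1]$

$$\gamma_0=sg_i(t_0)+(1-s)g_i'(t_0),\qquad\gamma_l=\nabla\varphi_l\big(z_i(t_0+l)-\alpha(t_0+l-1)\gamma_{l-1}\big).$$

Then $\partial_s\gamma_m=(-1)^mA_m\cdots A_1v(t_0)$, where $A_l$ is the matrix $A$ for round $t_0+l$. In case (a), Lemma 2 gives $\mathbb E\|\partial_s\gamma_m\|\le2r^m$, because $r=\rho d^{1/4}$.

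In case (b) we have $r^2=24\,\omega\rho$, so $\rho<1/24$ and $\rho\le r$. Write $A_l=A_l^{1/2}A_l^{1/2}$ and use $\|A_{l+1}^{1/2}A_l^{1/2}\|_F^2=\operatorname{tr}(A_{l+1}A_l)$. This gives $\|\partial_s\gamma_m\|^2\le\prod_{l=0}^mZ_l$, where

$$Z_0=v(t_0)^{\mathsf T}A_1v(t_0),\qquad Z_l=\operatorname{tr}(A_{l+1}A_l)\quad(0<l<m),\qquad Z_m=\operatorname{tr}A_m.$$

Each $Z_l$ is nonnegative and $\mathcal F_{t_0+l}$-measurable. Since $\tau\ge3$, both $\varphi_l$ and $\varphi_{l+1}$ are $\mathcal F_{t_0+l-2}$-measurable. Lemma 4 therefore gives $\mathbb E[Z_l\mid\mathcal F_{t_0+l-2}]\le r^2$ for $0<l<m$. Lemma 2 gives the bound $\rho\sqrt d$ for $l=m$, and $\mathbb EZ_0\le4\rho$. Cauchy–Schwarz and successive conditioning now yield

$$\mathbb E\|\partial_s\gamma_m\|\le\Big(\mathbb E\prod_{l\text{ even}}Z_l\cdot\mathbb E\prod_{l\text{ odd}}Z_l\Big)^{1/2}\le2\rho d^{1/4}r^{m-1}\le2d^{1/4}r^m.$$

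In both cases, integrate over $s$ and then remove the mollifications in the order $l=1,\dots,m$. By (8), both states in round $t$ have densities given $\mathcal F_{t-2}$, which determines $f_i^t$. They are therefore almost surely points of differentiability. At each stage the later maps are still continuous, so bounded convergence applies. In the limit, $\gamma_m|_{s=1}-\gamma_m|_{s=0}=v(t_0+m)$. ∎

*Proof of Theorem 2:* We have

$$\sum_t\|v(t)\|^2\le4(N-1)+2\sum_{m\ge N-1}\|v(t_0+m)\|.$$

By Lemma 5 and (7), the last sum has mean at most $\delta$. It thus exceeds 2 with probability at most $\delta/2$, and Lemma 1(a) applies. ∎

### C. Survival of the Echo

In every construction below, all agents have the cost $x\mapsto x^1$ in round 1 of $D$, and $D'$ reverses its sign for agent $i$. Thus $v(1)\ne0$. Later costs are zero unless specified. They may use auxiliary randomness independent of the noise. Let $\mathcal G_s$ be generated by all randomness of rounds $1,\dots,s$.

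*Lemma 6:* Let $K,\beta>0$ and $\kappa<\log K$. Suppose that finite adapted variables $U_t\ge0$ satisfy, almost surely,

$$\|v(t)\|\ge Ke^{-U_t}\min(\|v(t-1)\|,\beta)\qquad(t\ge2),\tag{11}$$

$$\liminf_{T\to\infty}\frac1T\sum_{t=s+2}^T\mathbb E[U_t\mid\mathcal G_s]\le\kappa\qquad(s\ge1).\tag{12}$$

Then the algorithm is exposed.

*Proof:* Let $Z=\liminf_TT^{-1}\sum_{t=2}^TU_t$. Fatou's lemma gives $\mathbb E[Z\mid\mathcal G_s]\le\kappa$ for every $s$. By martingale convergence, $Z\le\kappa$ almost surely.

By (11), the echo never vanishes. If it tended to zero, then for some $t_1$ and all $T>t_1$,

$$\log\|v(T)\|\ge\log\|v(t_1)\|+(T-t_1)\log K-\sum_{t=2}^TU_t.$$

The right side is unbounded above, which is a contradiction. By Fubini's theorem, we can fix the auxiliary randomness so that $v(t)\not\to0$ still holds almost surely. Now apply Lemma 1(b). ∎

Two constructions use $G(x)=\tanh(3x/2)$, which is the derivative of a cost on $\mathbb R$. The function $\log G'$ is 3-Lipschitz, and $\log\cosh s\le s\tanh s$. With $\beta=10^{-3}$ and $K=\frac32e^{-3\beta}$, it follows that

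$$|G(x+u)-G(x)|\ge Ke^{-3xG(x)}\min(|u|,\beta),\qquad\log K>0.4.\tag{13}$$

In higher dimensions we need a cost that typically expands differences by a large factor. The construction is inspired by Nazarov's random polytopes [17] and uses the invariance of Poisson weights familiar from Ruelle's model [18].

*Lemma 7:* There is an absolute constant $C_0$ such that, for every $m\ge3$, some random differentiable cost $\phi$ on $\mathbb R^m$ satisfies

$$\mathbb E\log^+\frac{\min(1,m^{1/4}|u^1|)}{\|\nabla\phi(z+u)-\nabla\phi(z)-b\|}\le C_0\Big(1+|z^1|+\frac{\|z\|_1}m\Big)$$

for all $z,u,b\in\mathbb R^m$ with $u^1\ne0$.

*Proof:* Let $M=\lfloor(m-1)/2\rfloor$ and $\lambda=\sqrt M$. Let $\nu$ be the law of a vector $a$ with independent coordinates, chosen as follows. The first has density proportional to $(1-s^2)^\lambda$ on $(-1,1)$. The next $2M$ are uniform on $[-1/\lambda,1/\lambda]$, and any remaining coordinate is zero. Thus $\|a\|\le2$.

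Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process with independent marks $a_j\sim\nu$. Put

$$\psi(x)=\frac1{2\lambda}\log\sum_j\Gamma_j^{-2}e^{2\lambda\langle a_j,x\rangle},\qquad\phi=\psi/2.$$

This is almost surely a differentiable cost. Since $m\le4M$, it suffices to prove the bound for $\psi$, with $\sqrt\lambda$ in place of $m^{1/4}$.

Let $\nu_z(da)=L(a)\nu(da)$ be the probability law with $L(a)\propto e^{\lambda\langle a,z\rangle}$. The map $(\Gamma,a)\mapsto(\Gamma/L(a),a)$ sends the intensity $d\Gamma\otimes\nu$ to $d\Gamma\otimes\nu_z$. Hence $\Delta=\nabla\psi(z+u)-\nabla\psi(z)-b$ can be represented as

$$\Delta=\sum_j\delta_ja_j-b,\qquad\delta_j=p_j'-p_j,\qquad p_j\propto\Gamma_j^{-2},\qquad p_j'\propto p_je^{2\lambda\langle a_j,u\rangle}.$$

Here $p,p'$ are probability vectors, and the marks are now independent with law $\nu_z$, independently of the $\Gamma_j$.

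*Step 1: density bounds.* Under $\nu_z$ the coordinates remain independent. For $2\le\ell\le2M+1$, the variable $\lambda a^\ell$ has density proportional to $e^{z^\ell s}$ on $[-1,1]$, which is at most $\frac12+|z^\ell|$.

The density of $a^1$ is proportional to $e^{\lambda F(s)}$, where $F(s)=z^1s+\log(1-s^2)$. Its mode $s_0$ solves $z^1=2s_0/(1-s_0^2)$, so $R:=1-|s_0|\ge1/(1+|z^1|)$. Within distance $R/2$ of $s_0$ we have $|F''|\le8/R^2$. The density is therefore at least $1/e$ of its maximum on an interval of length $R/\sqrt\lambda$. Consequently it is bounded by $e\sqrt\lambda(1+|z^1|)$.

*Step 2: one of the two leading weights moves.* The numbers $\log(p_j'/p_j)$, $j=1,2$, differ by $2\lambda\langle a_1-a_2,u\rangle$. Write $\langle a_1-a_2,u\rangle=u^1(a_1^1-Y)$, where $Y$ is independent of $a_1^1$. Since $|e^s-1|\ge\frac12\min(1,|s|)$ and $p_1\ge p_2$,

$$\max(|\delta_1|,|\delta_2|)\ge\frac{p_2}2\min\big(1,\sqrt\lambda|u^1|\big)\min\big(1,\sqrt\lambda|a_1^1-Y|\big).\tag{14}$$

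By Step 1 and (1), the negative logarithm of the last factor has mean at most $3+|z^1|$. Also, $\mathbb E\log(1/p_2)$ is a finite absolute constant. Indeed, $1/p_2=\Gamma_2^2\sum_j\Gamma_j^{-2}$, the variables $\log\Gamma_1$ and $\log\Gamma_2$ are integrable, and $\mathbb E\sum_{j\ge3}\Gamma_j^{-2}=1$.

*Step 3: cancellation is unlikely.* For $1\le\ell\le M$, choose a unit vector $o_\ell\perp u$ in the plane of coordinates $2\ell,2\ell+1$. Fix $j\in\{1,2\}$ and put $Y_\ell=\lambda\langle\Delta,o_\ell\rangle/\delta_j$, with $Y_\ell=\infty$ if $\delta_j=0$.

Moving $\lambda a_j$ along $o_\ell$ changes none of the weights and changes $Y_\ell$ at unit rate. Integrating over the square $[-1,1]^2$, first in this direction, gives

$$\mathbb P[|Y_\ell|\le s]\le6s\big(\tfrac12+|z^{2\ell}|\big)\big(\tfrac12+|z^{2\ell+1}|\big).$$

When $\delta_j\ne0$, we have $\|\Delta\|^2/\delta_j^2\ge M^{-1}\sum_\ell Y_\ell^2\ge\prod_\ell|Y_\ell|^{2/M}$. Hence (1) gives

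$$\mathbb E\big[\log^+(|\delta_j|/\|\Delta\|);\ \delta_j\ne0\big]\le3+\|z\|_1/M.$$

Adding these bounds for $j=1,2$ to those of Step 2 and using (14) proves the lemma. ∎

*Proof of Theorem 3:* By rescaling space, assume $\alpha(t)=1$.

(a) For $t\ge2$, give every agent the cost with gradient $(G(x^1),0,\dots,0)$. Near zero, its curvature is stable for gradient descent but exceeds the stability limit of decentralized gradient descent [19].

Under $D$, all agents have the same state from round 2 on. Its first coordinate obeys

$$X_{t+1}=X_t-G(X_t)+\zeta^1(t+1),\qquad\operatorname{Var}\zeta^1=8d/(\varepsilon^2n).$$

Since $G(x)^2\le\frac32xG(x)$, we have $(x-G(x))^2\le x^2-\frac12xG(x)$. Telescoping the conditional second moments gives (12) for $U_t=3X_tG(X_t)$, with $\kappa=48d/(\varepsilon^2n)\le0.4$. Inequality (11) follows from (8) and (13), and Lemma 6 applies.

(b) Choose $m=m_\theta\ge3$ so that

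$$\log(m^{1/4}/4)>\kappa:=1+C_0(1+54/\theta).$$

All costs will depend only on the first $m$ coordinates, and we project the states onto them. The noise entering an agent's state in one round then has second moment at most $8md/(\varepsilon^2\underline k)\le1$.

For $n\times m$ matrices $X,Y$, write $WX-Y=(W-\theta I)X+\theta(X-Y/\theta)$. Convexity of the squared norm gives

$$\|W(t)X-Y\|_F^2\le\|X\|_F^2-2\langle X,Y\rangle+\|Y\|_F^2/\theta.\tag{15}$$

Let $q(x)=(\theta^{-2}+\|x\|^2)^{1/2}$. This cost has a $\theta$-Lipschitz gradient and satisfies $\langle x,\nabla q(x)\rangle\ge\|x\|-1/\theta$.

We first select the agent $i$. Let $\bar x$ be a reference run in which every cost is $q/4$. Telescoping (15) gives

$$\limsup_T\frac1{nT}\sum_{t\le T}\sum_j\mathbb E\|\bar x_j(t)\|\le\frac1\theta+\frac1{8\theta}+2\le\frac4\theta.$$

Hence some agent $i$ has $\liminf_TT^{-1}\sum_{t\le T}\mathbb E\|\bar x_i(t)\|\le4/\theta$.

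For $t\ge2$, give all other agents the cost $q/4$, and let

$$f_i^t(x)=\tfrac34q(x)+\tfrac1{4\sqrt m}\phi_t(\sqrt m\,O_tx).$$

The $\phi_t$ are copies of the cost in Lemma 7, and the $O_t$ are uniformly random orthogonal matrices. All are independent and are drawn in advance.

Next we show that $x_i$ stays near the origin on average. Fix $s\ge1$. Drive $\bar x$ by independent noise up to round $s$ and by the actual noise afterwards, so that it is independent of $\mathcal G_s$. For $t>s$, apply (15) to the matrix $V(t)$ with rows $x_j(t)-\bar x_j(t)$. The noise cancels. Each agent $j\ne i$ contributes a nonpositive amount, by co-coercivity of $\nabla q$. For agent $i$, we have $\|g_i-\bar g_i\|\le5/4$ and

$$\langle x_i-\bar x_i,\ g_i-\bar g_i\rangle\ge\tfrac14\|x_i\|-\tfrac3{4\theta}-\tfrac54\|\bar x_i\|.$$

Therefore

$$\|V(t+1)\|_F^2\le\|V(t)\|_F^2-\tfrac12\|x_i(t)\|+\tfrac52\|\bar x_i(t)\|+\tfrac7{2\theta},$$

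and telescoping gives

$$\liminf_T\frac1T\sum_{t=s+2}^T\mathbb E\big[\|x_i(t)\|\mid\mathcal G_s\big]\le27/\theta.\tag{16}$$

Finally, $-4O_tv(t)=\nabla\phi_t(z+u)-\nabla\phi_t(z)-b$, where $z=\sqrt m\,O_tx_i(t)$, $u=\sqrt m\,O_tv(t-1)$, and $b$ does not depend on $\phi_t$. Averaging over $O_t$ gives $\mathbb E|z^\ell|\le\|x_i(t)\|$. Moreover $|u^1|=|\chi|\,\|v(t-1)\|$, where $\chi/\sqrt m$ is a coordinate of a uniform unit vector. The density of $\chi$ is below $1/2$, so $\mathbb E\log^+(1/|\chi|)\le1$.

Lemma 7 thus gives (11) with $K=m^{1/4}/4$ and $\beta=m^{-1/4}$, for a variable $U_t$ whose average over $(\phi_t,O_t)$ is at most $1+C_0(1+2\|x_i(t)\|)$. Inequality (12) follows from (16), and Lemma 6 completes the proof. ∎

*Proof of Theorem 4:* With delay two, the cost $f_i^t$ may depend on $c(t)$ and $v(t-1)$. Both are functions of the messages up to round $t-2$, and the same functions are used in $D$ and $D'$.

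(a) Let $d\ge3$. Take independent costs $\phi_t$ from Lemma 7 with $m=d$. Let $O_t$ be an orthogonal matrix sending $v(t-1)$ to the first axis, and put

$$f_i^t(x)=s_t\,\phi_t\big(O_t(x-c(t))/s_t\big),\qquad s_t=\alpha(t-1)/\rho_t.$$

By (8), $\|v(t)\|=\|\nabla\phi_t(z+u)-\nabla\phi_t(z)\|$, where $z=\rho_tO_t\zeta(t)$ and $|u^1|=\rho_t\|v(t-1)\|$. Given $O_t$, the vector $z$ is centered with covariance $2I$, so $\mathbb E|z^\ell|\le\sqrt2$.

Lemma 7 yields (11) and (12) with $K=\frac\varepsilon2\sqrt{\underline k}\,d^{-1/4}$, $\beta=1/K$ and $\kappa=4C_0$. Lemma 6 applies once $\varepsilon^2\underline k>4e^{8C_0}\sqrt d$.

For $d\le2$, use the cost that depends only on $x^1$ and has derivative $G\big((x^1-c^1(t))/\alpha(t-1)\big)$. By (13), we may take $U_t=\frac92\zeta^1(t)^2$. Its mean is at most $36d/(\varepsilon^2\underline k)$, which is at most $0.4$ when $C$ is large enough.

(b) The variables $\zeta(t)$ have a common bounded density $p$. Since $p$ is a convolution with a Laplace density, $\log p$ is $L$-Lipschitz for some finite $L$. Also,

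$$h(p)=\log(2/\varepsilon)+h\Big(\sum_jW_{ij}\xi_j\Big).$$

Suppose $\varepsilon<\varepsilon_*$, so that $h(p)>\log2$ for every agent. Given $\mathcal F_{t-2}$, with $t>t_0$, we have $v(t)=H(\zeta(t))-H(\zeta(t)+v(t-1))$ for a nondecreasing $H$ with values in $[-1,1]$. Such a function satisfies $\int|H(x+u)-H(x)|\,dx\le2|u|$. For $s\in(0,1)$, Hölder's inequality gives

$$\mathbb E\big[|v(t)|^s\mid\mathcal F_{t-2}\big]\le r_s|v(t-1)|^s,\qquad r_s=2^s\Big(\int p^{1/(1-s)}\Big)^{1-s}.$$

At $s=0$, the function $\log r_s$ vanishes and has derivative $\log2-h(p)<0$. So $r_s<1$ for some $s$, and $\mathbb E\sum_tv(t)^2\le4/(1-r_s)$ for every adjacent pair differing at agent $i$. There are finitely many agents, so Markov's inequality and Lemma 1(a) give uniform privacy.

Suppose $\varepsilon>\varepsilon_*$, and choose $i$ with $h(p)<\log2$. Let $F$ be the distribution function of $p$, and let $f_i^t$ have derivative $2F\big((x-c(t))/\alpha(t-1)\big)-1$. For every $\beta>0$,

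$$|v(t)|\ge2e^{-L\beta}p(\zeta(t))\min(|v(t-1)|,\beta).$$

This is (11) with $K=2e^{-L\beta}\|p\|_\infty$ and $U_t=\log(\|p\|_\infty/p(\zeta(t)))$. Condition (12) holds with $\kappa=\log\|p\|_\infty+h(p)$, which is below $\log K$ for small $\beta$. Lemma 6 gives exposure. ∎

## VII. Conclusion

We have studied when the hidden state in the algorithm of [1] forgets a changed cost. Pure privacy always degrades linearly in time. For fixed datasets, approximate privacy holds over an infinite horizon, without smoothness, up to an effective in-degree of order $d/\varepsilon^2$, and it can fail completely beyond that order. An environment with delay two lowers the threshold to order $\sqrt d/\varepsilon^2$, and one with delay one defeats every noise level. When the network is dense or the data react quickly, the subgradient should therefore be evaluated at a public point, as in [2].

For fixed datasets, we have not determined the exact constant in the threshold. Our converse in that case also assumes a constant learning rate, and in small dimensions it covers only the complete graph.
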